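# NEARLY BAYES-OPTIMAL RULES DO NOT ACCELERATE MINIMAX BOOSTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax boosting (MBoost) combines strong rules, such as neural networks, and refits all their coefficients in every round. Each round is expensive, so one hopes that few are needed. Indeed, $\mathcal O(\log(1/\varepsilon))$ unrestricted rules can represent any conditional distribution up to excess log-loss $\varepsilon$. This paper determines how fast MBoost converges when each base rule attains a fraction $t$ of the edge of the Bayes classifier for that round's weighted problem. For every fixed $t\in(0,1)$, however close to one, the worst-case excess risk after $K$ rounds is $\Theta(\log^2K/K)$. It is $\Theta(\min\{B,\log K\}^2/K)$ if the log-odds are bounded by $B\ge2$. The lower bound holds without overfitting, with exact refitting, and for distributions whose Bayes rule is a combination of four base rules. It rests on a simulation theorem: nearly optimal rules can imitate any run of totally corrective boosting with weak rules, up to constant factors.

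## 1 INTRODUCTION

MBoost (Anonymous, 2027) penalizes each base rule by its generalization gap, which makes it possible to boost rules of arbitrary capacity. Its authors give two reasons to expect small ensembles: strong rules approximate the Bayes rule concisely, and totally corrective updates save rounds. However, their risk bounds contain an optimization error that is not related to the number of rounds.

This suggests a question. *How many rounds does MBoost need if its base rules are almost as good as any classifier can be?* There are grounds to expect a logarithmic number. The binary digits of the log-odds form an exponentially accurate ensemble, and the optimal rule in each round reveals, at every instance, whether the current probability is too high or too low.

We show that this expectation fails in the worst case. Rules with 99.99% of the optimal edge give the same rate as rules with 1% of it. The contributions are the following.

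- We prove that nearly Bayes-optimal rules can imitate weak rules, with constants independent of the distribution and of the number of rounds (Theorem 1).
- We construct slow runs whose rules retain a constant fraction of the Bayes edge in every round (Theorem 2).
- We determine the worst-case rate of MBoost, including its logarithmic factors and its dependence on the log-odds (Theorem 3).

**Notation:** $\sigma$ is the sigmoid function, $\mathbb I_{\mathcal S}$ is the indicator of a set $\mathcal S$, and $\|f\|_1=\mathbb E|f(x)|$. For $[0,1]$-valued functions, $D(h\|h')=\mathbb E\{\mathrm{kl}(h(x)\|h'(x))\}$, where kl is the binary Kullback-Leibler divergence. Pinsker's and Jensen's inequalities give $D(h\|h')\ge2\|h-h'\|_1^2$.

## 2 PRELIMINARIES

### 2.1 RELATED WORK

MBoost joins minimax aggregation (Balsubramani & Freund, 2016) with totally corrective boosting (Warmuth et al., 2006). With zero gaps, it is the log-loss version of the orthogonal greedy algorithm. Selecting a rule within a factor $t$ of the best one is the standard model of approximate greedy selection (Temlyakov, 2000; Telgarsky, 2013).

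For any family of bounded rules, such methods approach a combination $\boldsymbol\mu$ at rate $\mathcal O(\|\boldsymbol\mu\|_1^2/(t^2K))$ (see Shalev-Shwartz et al., 2010; Temlyakov, 2015). Our upper bound adapts that argument, and the main contribution is the lower bound. Faster rates are known for families with small metric entropy (Siegel & Xu, 2022), and when a constant multiple of the optimal logistic loss suffices (Axiotis & Sviridenko, 2023).

Existing lower bounds are obtained by choosing the family of rules. Either no short combination is accurate, as with orthonormal families, or the family is designed to mislead the algorithm on a sparse target (DeVore & Temlyakov, 1996; Burusheva & Temlyakov, 2019). Neither option is available here, since every selected rule must compete with all classifiers. Greedy approximation by arbitrary sign vectors also appears in network quantization, with geometric rates that degrade with the dimension (Guo et al., 2017). We know of no earlier polynomial lower bound for totally corrective methods with nearly optimal unrestricted rules.

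### 2.2 PROBLEM FORMULATION

Labels take values in $\{-1,+1\}$. Let $\eta(x)=\mathrm p^*(1|x)$, and let $F^*=\sigma^{-1}(\eta)$ be the log-odds. An ensemble $F=\sum_j\mu_j\hbar_j$ of $\pm1$-valued rules assigns probability $\sigma(F(x))$ to label $+1$. Its log-loss risk is

$$R(F)=\mathbb E\{\log(1+e^F)-\eta F\}=R_{\rm Bayes}+D(\eta\|\sigma(F)).$$

Let $e_j$ and $e_j^*$ be the empirical and expected errors of $\hbar_j$, and let $\lambda_j$ be its estimated gap. The MBoost objective equals $R(F)+\sum_j\big((e_j-e^*_j)\mu_j+\lambda_j|\mu_j|\big)$ (Anonymous, 2027, equation 8 and Appendix D). We grant the method exact estimates and assume that gaps have their usual sign, so that $\lambda_j=e_j^*-e_j\ge0$. Then $F_0=0$, and the ensemble $F_k$ after round $k$ solves

$$R_k=\min_{\boldsymbol\mu\in\mathbb R^k}\ R\Big(\sum_{j\le k}\mu_j\hbar_j\Big)+\sum_{j\le k}\lambda_j(|\mu_j|-\mu_j).\tag{1}$$

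We consider executions in which these minima are attained, as always happens if $F^*$ is bounded.

The *residual* is $r_k=\eta-\sigma(F_k)$. In the next round, MBoost weights the pair $(x,y)$ by $\sigma(-yF_k(x))$. The *edge* of a rule $\hbar$ under these weights is

$$\mathbb E_{\mathrm p^*}\{\sigma(-yF_k(x))\,y\,\hbar(x)\}=\mathbb E\{r_k\hbar\}.$$

The Bayes classifier of the weighted problem is $\mathrm{sign}(r_k)$, with edge $\|r_k\|_1$. We call the selected rules **$t$-strong** if, in every round,

$$\mathbb E\{r_{k-1}\hbar_k\}\ge t\,\|r_{k-1}\|_1.\tag{2}$$

The lower bounds use zero gaps and bounded log-odds. In that setting it is convenient to allow bounded functions $f_1,\dots,f_K$ in place of rules. The ensemble $F_k$ is then the unique element of their span satisfying

$$\mathbb E\{r_kf_j\}=0\quad\text{for all } j\le k,\tag{3}$$

where the span is that of $f_1,\dots,f_k$. The sequence is a **$t$-run** if $\mathbb E\{r_{k-1}f_k\}\ge t\|r_{k-1}\|_1>0$ for all $k$. Its *final excess risk* is $R(F_K)-R_{\rm Bayes}$. A $\pm1$-valued $t$-run is an execution of MBoost with $t$-strong rules and zero gaps.

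## 3 STRONG RULES CAN IMITATE WEAK RULES

The first result converts slow runs with weak rules into slow runs with nearly optimal rules.

**Theorem 1.** For every integer $q\ge1$ and all $\tau,t\in(0,1)$, there are an integer $T\ge1$ and a number $\rho>0$ with the following property. Let $f_1,\dots,f_K$ be a $\tau$-run with values in $\{-q,\dots,q\}$ and final excess risk $\Delta$, for a distribution with $\|F^*\|_\infty\le B$ and $1\le B<\infty$. Then another distribution with log-odds bounded by $B$ has a $\pm1$-valued $t$-run of length $TK+2$ and final excess risk at least $\rho\Delta$. Its conditional probability takes at most two additional values.

*Proof.* See Appendix B. □

The mechanism is the refitting step itself. The original problem is placed in a region of small probability. Each weak function is spread over a block of $T$ rules, and each of these rules is also tied to its own cell in an auxiliary region with noisy labels. Conditions (3) copy the edge of the weak function onto all $T$ cells, creating an artificial residual that is much larger than the original one.

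The next block follows the sign of this artificial residual, so its rules are nearly optimal whatever they do on the original region. Completing that block adds the weak function to the span and leaves the artificial residual of the following one.

## 4 RATE OF CONVERGENCE TO THE BAYES RISK

By Theorem 1, it suffices to find slow runs that keep any fixed fraction of the Bayes edge.

**Theorem 2.** There are absolute constants $\tau_0\in(0,1)$ and $c>0$ such that the following holds for all $b\ge2$ and integers $K\ge e^b$. Some distribution with two values of $\eta$ and $\|F^*\|_\infty\le b$ has a $\tau_0$-run with values in $\{-10,\dots,10\}$, length at least $K$, and final excess risk at least $cb^2/K$.

*Proof.* See Appendix C. □

The run repeatedly halves an interval around a rare group of instances. For about $b$ halvings, the residual has norm of order $\delta$ and the excess risk has order $b\delta$. Each halving function $f$ is then stretched over about $1/\delta$ rounds by supplying $f+W_1,f+W_2,\dots$, with orthonormal noise that refitting can only average out.

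The noise leaves a residual roughly proportional to $W_1+\dots+W_k$, whose $L^1$ norm must stay bounded. For uniformly bounded orthonormal systems, the largest of these norms grows at least logarithmically (Olevskii, 1975). We avoid this obstruction because only the differences $W_k-W_{k-1}$ need to be bounded.

**Theorem 3.** Let $B\in[2,\infty]$, $K\ge8$, and $b=\min\{B,\log K\}$.

1) If $\|F^*\|_\infty\le B$ and the rules are $t$-strong for some $t\in(0,1]$, then, whatever the size of the gaps,

$$R(F_K)-R_{\rm Bayes}\le\frac{b^2}{t^2K}.$$

2) For every $t\in(0,1)$ there is $c_t>0$, depending only on $t$, such that some distribution with $\|F^*\|_\infty\le B$ and some $t$-strong rules with zero gaps give

$$R(F_K)-R_{\rm Bayes}\ge c_t\,\frac{b^2}{K}.$$

For this distribution, $\eta$ takes at most four values.

*Proof.* See Appendix D. □

Thus, over all distributions, the number of rounds needed to guarantee excess risk $\varepsilon$ is $\Theta(\varepsilon^{-1}\log^2(1/\varepsilon))$ for every fixed $t<1$. Three comparisons locate the cause.

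*It is not approximation.* Clip $F^*$ to $[-a,a]$ and expand it in $K$ signed binary digits. The resulting ensemble has excess risk $\mathcal O(a2^{-K}+e^{-a})$, so $\mathcal O(\log(1/\varepsilon))$ rules always suffice. In part 2, four rules represent $F^*$ exactly.

*It is not estimation.* The rules in part 2 are fixed before sampling and are linearly independent by (2) and (3). Suppose they are supplied to the sample-based Algorithm 1 of Anonymous (2027). As the training and held-out sizes grow, its convex objectives converge to the strictly convex risks, so its coefficients converge to those in (1). With probability tending to one, the rules are then $t'$-strong for any given $t'<t$, and the lower bound holds with $c_t/2$.

*It is a sensitivity to small relative errors.* On the same distribution, the exact rules $\mathrm{sign}(r_k)$ with $\mathrm{sign}(0)=1$ and zero gaps reach the Bayes risk within four rounds, because they are linearly independent functions of $\eta$. Any fixed relative tolerance can replace these four rounds with the slowest rate that part 1 allows, up to a constant.

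## 5 CONCLUSION

Strong rules make short ensembles possible, but totally corrective minimax boosting need not find them. For any fixed fraction $t<1$ of the Bayes edge, its worst-case excess risk has order $\log^2K/K$, and the quality of the rules affects only the constant. A faster guarantee must use more about the base-learner than its edge, or change the boosting method.

**Limitations and future work:** The constant $c_t$ deteriorates rapidly as $t\to1$, and we do not determine the worst-case rate for $t=1$. The hard distribution depends on $K$ and $t$, and the rules are chosen adversarially subject to (2), so the result does not predict the behavior of particular networks. The construction uses coefficients of both signs, as (1) permits. It does not cover variants restricted to nonnegative coefficients on the selected rules.

# APPENDICES

## A AUXILIARY LEMMAS

The first lemma is a standard property of information projections (Csiszár, 1975).

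**Lemma 4.** Let $F$ minimize $R$ over a finite-dimensional space $V$ of bounded functions. If $\tilde h$ is $[0,1]$-valued and $\mathbb E\{(\eta-\tilde h)f\}=0$ for all $f\in V$, then every $\tilde F\in V$ satisfies

$$2\|\tilde h-\sigma(F)\|_1^2\le D(\tilde h\|\sigma(\tilde F)).$$

*Proof.* On $V$, the functions $R(\cdot)$ and $D(\tilde h\|\sigma(\cdot))$ differ by a constant. Hence $F$ also minimizes the latter, and Pinsker's inequality applies. □

The second lemma supplies the noise for Theorem 2. It uses dithered rounding (see Gray & Stockham, 1993) to obtain integer values.

**Lemma 5.** There are absolute constants $c_0,C_0>0$ with the following property. For every $N\ge2$ there are integer-valued, zero-mean random variables $W_0=0,W_1,\dots,W_{N-1},W_N=0$ with $|W_j-W_{j-1}|\le10$ such that, for $1\le k<N$ and $0<\beta\le c_0/N$, the equations

$$\mathbb E\{W_j(\sigma(F)-\tfrac12)\}=\beta\quad(1\le j\le k),\qquad F=\sum_{j=1}^k\mu_jW_j,\tag{4}$$

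have a unique solution $\boldsymbol\mu$. This solution is continuous in $\beta$ and satisfies

$$0\le\sum_j\mu_j\le6N\beta,\qquad\mathbb E|\sigma(F)-\tfrac12|\le C_0\beta,\qquad\mathbb E\{W_{k+1}(\sigma(F)-\tfrac12)\}\le\frac\beta2.\tag{5}$$

*Proof.* **Construction.** For $1\le m<N$, let $\omega_m=\pi m/N$ and $a_m=2\min\{m,N/m\}^{1/4}$. Draw $m$ with probability

$$\frac{2}{Na_m^2}\Big(1-\frac23\sin^2\frac{\omega_m}2\Big),\qquad\text{and set}\qquad S_j=-\frac{a_m\cos(\omega_m(j+1/2))}{2\sin(\omega_m/2)}.$$

These probabilities sum to at most $1/2$. With the remaining probability, set $m=0$, $a_0=\omega_0=0$, and $S_j=0$.

Let $U,U_0,\dots,U_{N-1}$ be independent and uniform on $[0,1]$. Define $\tilde S_j=\lfloor S_j+U+U_j\rfloor$ and $\xi_j=\tilde S_j-S_j-U$. Given $(m,U)$, the $\xi_j$ are independent, centered, and bounded by one. Averaging over $U$ gives $\mathbb E\xi_j^2=\int_0^1u(1-u)\,du=1/6$. For $1\le j<N$, set

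$$W_j=\tilde S_j-\tilde S_{j-1}=a_m\sin(\omega_mj)+\xi_j-\xi_{j-1}.$$

Since $a_m\omega_m\le2\pi$, all the differences $W_j-W_{j-1}$, including the first and last, are integers bounded by $2\pi+4<11$.

Let $L$ be the $(N-1)\times(N-1)$ matrix with $2$ on the diagonal and $-1$ next to it. Its orthonormal eigenvectors are $(\sqrt{2/N}\sin(\omega_mj))_j$, with eigenvalues $4\sin^2(\omega_m/2)$. The sine terms therefore have second-moment matrix $I-L/6$. The rounding terms have matrix $L/6$ and are orthogonal to the sine terms. Thus $W_1,\dots,W_{N-1}$ are orthonormal.

Finally, multiply all the $W_j$ by one independent fair sign. This makes them centered and does not affect (4) or (5), so we omit the sign below.

**Moments.** Put $M=2a_mN/m$ if $m\ge1$, and $M=2$ if $m=0$. As $\sin(\omega_m/2)\ge m/N$, both $|\tilde S_j|$ and $|S_j+U|$ are at most $M$. Moreover,

$$\mathbb EM\le2+4\sum_m\frac1{ma_m}=\mathcal O(1),\qquad\mathbb EM^2\le4+8N\sum_m\frac1{m^2}=\mathcal O(N),$$

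$$\mathbb E\{ma_mM^3\}\le16N^2\sum_m\frac{a_m^2}{m^2}=\mathcal O(N^2).$$

The first estimate uses $1/(ma_m)\le m^{-5/4}+N^{-1/4}m^{-3/4}$, and the last uses $a_m^2\le4\sqrt m$.

**The nonlinear term.** For vectors with $v_0=v_N=0$, let $\|\mathbf v\|_{\rm V}=\sum_{j=0}^{N-1}|v_j-v_{j+1}|$. Then $|v_j|\le\|\mathbf v\|_{\rm V}/2$, and zeroing all entries after the $k$th does not increase the norm. Extend $\boldsymbol\mu$ by zeros and put $\nu_j=\mu_j-\mu_{j+1}$. Summation by parts gives

$$F=\sum_{j=0}^{N-1}\nu_j\tilde S_j,\qquad|F|\le M\|\boldsymbol\mu\|_{\rm V}.$$

Write $4(\sigma(u)-\frac12)=u-\chi(u)$, so that $|\chi'(u)|\le u^2/4$ and $|\chi(u)|\le|u|^3/12$. Define $\Gamma_j(\boldsymbol\mu)=\mathbb E\{W_j\chi(F)\}$ for $0\le j\le N$.

The vector $(a_m\sin(\omega_mj))_j$ has norm at most $\pi ma_m$. Hence the sine terms contribute at most $\frac\pi{12}\mathbb E\{ma_mM^3\}\|\boldsymbol\mu\|_{\rm V}^3$ to $\|\boldsymbol\Gamma(\boldsymbol\mu)\|_{\rm V}$. For the rounding terms, conditional independence gives

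$$|\mathbb E\{\xi_j\chi(F)\}|=\big|\mathbb E\{\xi_j(\chi(F)-\chi(F-\nu_j\xi_j))\}\big|\le\tfrac14|\nu_j|\,\|\boldsymbol\mu\|_{\rm V}^2\,\mathbb EM^2.$$

Their contribution is at most four times the sum of these bounds. Therefore $\|\boldsymbol\Gamma(\boldsymbol\mu)\|_{\rm V}\le C_1N^2\|\boldsymbol\mu\|_{\rm V}^3$ for an absolute constant $C_1$.

**Solving the equations.** By orthonormality, (4) is the fixed-point equation

$$\mu_j=4\beta+\Gamma_j(\boldsymbol\mu),\qquad1\le j\le k.$$

The constant term has norm $8\beta$. If $c_0$ is small enough, then $\|\boldsymbol\Gamma(\boldsymbol\mu)\|_{\rm V}\le4\beta$ on the ball $\|\boldsymbol\mu\|_{\rm V}\le12\beta$. Brouwer's theorem gives a solution in that ball. It is unique because (4) is the stationarity condition of the strictly convex function $\mathbb E\{\log\cosh(F/2)\}-\beta\sum_j\mu_j$. Uniqueness and boundedness imply continuity in $\beta$.

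For (5), we have $|\mu_j|\le6\beta$ and $\beta\sum_j\mu_j=\mathbb E\{F(\sigma(F)-\frac12)\}\ge0$. Next, $\mathbb E|\sigma(F)-\frac12|\le\mathbb E|F|/4\le3\beta\,\mathbb EM$. The last expectation in (5) equals $-\Gamma_{k+1}(\boldsymbol\mu)/4\le\beta/2$. □

## B PROOF OF THEOREM 1

Let $\epsilon=(1-t)/4$, and let $T\ge2q/(\tau\epsilon)$ be a multiple of $4q$. Below, $C$ denotes constants that depend only on $q,\tau,t$, and $\rho$ is taken small in terms of them. The symbols $F_k$ and $r_k$ refer to the given run. The *load* of a set is the integral over that set of the residual under discussion.

**The distribution.** There are three disjoint regions. Region $\mathcal Z$ has probability $\rho$ and carries a copy of the given distribution. Regions $\mathcal A_0$ and $\mathcal A_1$ have probability $(1-\rho)/2$ each. On them, the new conditional probability $\eta'$ equals $1/2+\epsilon/6$ and $2/3$, respectively. Both values have log-odds in $(0,1)$. We write $\mathcal A_k$ for $\mathcal A_{k\bmod2}$.

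Each instance also carries the following independently drawn features, none of which affects $\eta'$.

- A fair sign $\zeta$.
- Variables $J_1,\dots,J_K\in\{1,\dots,T\}$ with $\mathbb P(J_k>j)=\epsilon^j$ for $0\le j<T$.
- On $\mathcal Z$, for each $k$, a uniformly random vector $(v_{k,i})_{i\le T/2}$ of signs with average $f_k(x)/q$. Such vectors exist because $4q$ divides $T$.

Put $u_{k,2i}=v_{k,i}$ and $u_{k,2i-1}=-v_{k,i}$. Then, with $x$ the original instance,

$$\sum_ju_{k,j}=0,\qquad\sum_j(-1)^ju_{k,j}=\frac Tqf_k,\qquad\mathbb E\{u_{k,j}\mid x\}=\frac{(-1)^j}qf_k(x).\tag{6}$$

**The rules.** The first two rules equal $1$ on $\mathcal A_1$, and equal $\zeta$ and $-\zeta$ elsewhere. They are followed by $K$ blocks of $T$ rules. Let $\mathcal A_{k,j}=\mathcal A_k\cap\{J_k=j\}$ and

$$g_0=\mathbb I_{\mathcal A_0},\qquad g_k=-(-1)^{J_k}\mathbb I_{\mathcal A_k}\quad(k\ge1),\qquad z_{k,j}=2\,\mathbb I_{\mathcal A_{k,j}}+u_{k,j}\mathbb I_{\mathcal Z}.$$

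The $j$th rule of block $k$ is the $\pm1$-valued function

$$\hbar_{k,j}=z_{k,j}-\mathbb I_{\mathcal A_k}+g_{k-1}.$$

**The first $T+2$ rounds.** Consider first $\rho=0$. The first rule attains a fraction $1/(1+\epsilon)$ of the Bayes edge. Its fitted coefficient $\mu$ satisfies $\sigma(\mu)=7/12$, so the second rule is exactly the sign of the resulting residual.

Now suppose that $0\le j<T$ rules of block 1 have been added. By symmetry, the fitted ensemble $F$ does not depend on $\zeta$. Its residual $r$ is therefore constant on $\mathcal A_0$, on each $\mathcal A_{1,l}$ with $l\le j$, and on $\mathcal A_1\cap\{J_1>j\}$. If $G$ is the load of $\mathcal A_0$, conditions (3) give load $-G/2$ to each of the $j$ cells and load $jG/2$ to the remainder.

Since $\mathbb I_{\mathcal A_0}$ is not yet in the span, $r\ne0$. Hence

$$0<\mathbb E\{r\,(\sigma^{-1}(\eta')-F)\}=G\,\sigma^{-1}(1/2+\epsilon/6),$$

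and so $G>0$. The next rule can disagree with the sign of $r$ only on $\mathcal A_1\cap\{J_1>j+1\}$, which is at most an $\epsilon$ fraction of the remainder. Its edge is thus at least $(1-2\epsilon)\|r\|_1$.

For $\rho>0$, the risk in these rounds is $(1-\rho)R^0(\boldsymbol\mu)+\rho R^1(\boldsymbol\mu)$. Here $R^0$ does not depend on the given run. It is strictly convex and coercive, because the first $T+1$ rules are linearly independent on $\mathcal A_0\cup\mathcal A_1$. The partial derivatives of $R^1$ lie in $[-1,1]$. Thus the minimizers converge to those for $\rho=0$, uniformly over the given run. Since $1-2\epsilon>t$, the first $T+2$ rules form a $t$-run for small $\rho$.

**The span in later rounds.** Suppose that blocks $1,\dots,k$ are complete, with $1\le k<K$, and that $0\le j<T$ rules of block $k+1$ have been added. By (6),

$$\sum_l\hbar_{i,l}=(2-T)\mathbb I_{\mathcal A_i}+Tg_{i-1},\qquad\sum_l(-1)^lz_{i,l}=-2g_i+\frac Tqf_i\mathbb I_{\mathcal Z}.$$

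By induction using the first identity, the current span $V$ is generated by

$$\mathbb I_{\mathcal A_0},\quad\mathbb I_{\mathcal A_1},\quad\zeta\mathbb I_{\mathcal A_0\cup\mathcal Z},\quad g_i\ (1\le i<k),\quad z_{i,l}\ (i\le k,\ l\le T),\quad\hbar_{k+1,l}\ (l\le j).\tag{7}$$

By the second identity, $V$ contains $f_i\mathbb I_{\mathcal Z}$ for $i<k$, and hence $F_{k-1}\mathbb I_{\mathcal Z}$.

**An approximate residual.** Define

$$\Phi=\rho\|r_{k-1}\|_1,\qquad\varphi=\frac\rho q\,\mathbb E\{r_{k-1}f_k\},\qquad G=\frac{T\varphi}2,\qquad\varphi_l=(-1)^l\frac\rho q\,\mathbb E\{r_{k-1}f_{k+1}\},$$

with norms and expectations under the given distribution. Then $0<\tau\Phi/q\le\varphi\le\Phi$ and $|\varphi_l|\le\Phi\le\epsilon G$.

Let $\tilde r=r_{k-1}$ on $\mathcal Z$. Elsewhere, let $\tilde r$ be constant on each of the following cells, with the stated load.

| Cell | Load |
|---|---|
| $\mathcal A_{k,l}$, for $l\le T$ | $-(-1)^l\varphi/2$ |
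| $\mathcal A_{k+1,l}$, for $l\le j$ | $-(G+\varphi_l)/2$ |
| $\mathcal A_{k+1}\cap\{J_{k+1}>j\}$ | $Q=\sum_{l\le j}(G+\varphi_l)/2$ |

This function is orthogonal to every generator in (7):

- Both auxiliary regions have total load zero, and $\tilde r$ does not depend on $\zeta$.
- For $i<k$, independence gives every $\mathcal A_{i,l}$ load zero. Also $\mathbb E\{r_{k-1}f_i\}=0$. By (6), these facts handle $g_i$ and $z_{i,l}$.
- Its inner product with $z_{k,l}$ is $-(-1)^l\varphi+(-1)^l\varphi=0$.
- Its inner product with $g_k$ is $G$, so that with $\hbar_{k+1,l}$ is $-(G+\varphi_l)+\varphi_l+G=0$.

We have $\|\tilde r\|_1=\Phi+G+2Q$. The next rule $\hbar_{k+1,j+1}$ can disagree with the sign of $\tilde r$ only on $\mathcal Z$ and on $\mathcal A_{k+1}\cap\{J_{k+1}>j+1\}$. The integral of $|\tilde r|$ over these sets is at most $\Phi+\epsilon Q\le\epsilon\|\tilde r\|_1$. Therefore

$$\mathbb E\{\tilde r\,\hbar_{k+1,j+1}\}\ge(1-2\epsilon)\|\tilde r\|_1.\tag{8}$$

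**The actual residual.** Each cell in the table has probability at least $1/C$, so $|\tilde r|\le C\Phi\le C\rho$ outside $\mathcal Z$. For small $\rho$, the function $\tilde h=\eta'-\tilde r$ lies in $[1/4,3/4]$ there. Its log-odds are constant on each cell and within $C\Phi$ of those of $\eta'$. On $\mathcal Z$, we have $\tilde h=\sigma(F_{k-1})$.

Each cell indicator agrees outside $\mathcal Z$ with an element of $V$ bounded by $C$. For $\mathcal A_{k,l}$, use $z_{k,l}/2$. These elements also reproduce $g_k$ outside $\mathcal Z$, so $\mathcal A_{k+1,l}$ is obtained from $(\hbar_{k+1,l}+\mathbb I_{\mathcal A_{k+1}}-g_k)/2$. The last cell is obtained by subtraction.

Consequently, some $\tilde F\in V$ satisfies $\sigma(\tilde F)=\tilde h$ outside $\mathcal Z$ and $|\tilde F-F_{k-1}|\le C\Phi$ on $\mathcal Z$. Since $\mathrm{kl}(\sigma(u)\|\sigma(v))\le(u-v)^2/8$, we get $D(\tilde h\|\sigma(\tilde F))\le C\rho\Phi^2$. By Lemma 4, the actual residual $r$ satisfies

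$$\|r-\tilde r\|_1\le C\sqrt\rho\,\Phi\le\epsilon\|\tilde r\|_1$$

for small $\rho$, independently of $k$ and $K$. Together with (8), this gives

$$\mathbb E\{r\,\hbar_{k+1,j+1}\}\ge\frac{1-3\epsilon}{1+\epsilon}\|r\|_1\ge t\|r\|_1>0.$$

**The final risk.** By (6), the conditional mean of any ensemble on $\mathcal Z$, given the original instance, lies in the span of $f_1,\dots,f_K$. By Jensen's inequality, $\mathcal Z$ contributes at least $\rho\Delta$ to the excess risk. The other regions contribute nonnegative amounts. □

## C PROOF OF THEOREM 2

**The distribution and the run.** Let

$$\ell=\lfloor b/2\rfloor,\qquad N=\lceil K/\ell\rceil,\qquad\kappa=4^{-\ell},\qquad c_1=\min\{c_0,1/30\},\qquad\alpha=\frac{c_1}{N\kappa}.$$

Since $\ell4^\ell\le e^{2\ell}\le K$, we have $N\ge2$ and $\alpha\le c_1$.

With probability $\alpha$, the instance is uniform on $[0,1]$, with $\eta=1/2$ on $[0,\kapp a]$ and $\eta=\kappa$ on the rest of the interval. Otherwise it lies in a separate noise region, where $\eta=1/2$. This region carries $\ell$ independent copies $W^{(1)},\dots,W^{(\ell)}$ of the system in Lemma 5, extended by zero to the interval. The log-odds are bounded by $\ell\log4\le b$.

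Let $\mathcal C_i=[0,2^{-i}]$, which has probability $p_i=\alpha2^{-i}$. The run starts with $-\mathbb I_{\mathcal C_0}$, whose edge equals $\|r_0\|_1$. It continues with the blocks

$$\mathbb I_{\mathcal C_i}+W^{(i)}_1,\quad W^{(i)}_2-W^{(i)}_1,\quad\dots,\quad W^{(i)}_N-W^{(i)}_{N-1}\qquad(i=1,\dots,\ell).$$

The first $k$ functions of block $i$ have the same span as $\mathbb I_{\mathcal C_i}+W_j^{(i)}$ for $1\le j\le k$. As $W_N^{(i)}=0$, a complete block spans $\mathbb I_{\mathcal C_i}$ and all the $W_j^{(i)}$. The length of the run is $1+\ell N\ge K$.

**The fitted ensembles.** Let

$$\delta=\mathbb E\{(\eta-\kappa)\mathbb I_{\mathcal C_0}\}=\alpha\kappa(\tfrac12-\kappa)\in[\alpha\kappa/4,\ \alpha\kappa/2].$$

Suppose that $0\le k<N$ functions of block $i$ have been added. For $\varphi\in[\delta/4,\delta/2]$, consider the following probabilities on the interval:

$$h_\varphi=\begin{cases}\kappa+(\delta-\varphi)/p_i&\text{on }\mathcal C_i,\\ \kappa+\varphi/p_i&\text{on }\mathcal C_{i-1}\setminus\mathcal C_i,\\ \kappa&\text{on }\mathcal C_0\setminus\mathcal C_{i-1}.\end{cases}$$

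They lie in $(0,1/2]$, because $\kappa+\delta/p_i$ is the mean of $\eta$ on $\mathcal C_i$. The residual $\eta-h_\varphi$ integrates to zero over each $\mathcal C_l$ with $l<i$, and to $\varphi$ over $\mathcal C_i$. Its absolute integral is at most $2\delta$, since $\eta-\kappa$ and $h_\varphi-\kappa$ are nonnegative and each has integral $\delta$.

If $k=0$, conditions (3) hold for $h_{\delta/2}$ on the interval and probability $1/2$ on the noise region. The next function then has edge $\delta/2$, and $\|r\|_1\le2\delta$.

If $k\ge1$, use on the noise region the solution of (4) for $W^{(i)}$ with

$$\beta=\frac{\varphi}{1-\alpha}\le\delta\le\frac{c_1}N.$$

The resulting residual is orthogonal to each $\mathbb I_{\mathcal C_i}+W_j^{(i)}$ with $j\le k$. It is also orthogonal to the earlier noise variables, which are independent and centered. The corresponding ensemble belongs to the span exactly when

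$$\sigma^{-1}\Big(\kappa+\frac{\delta-\varphi}{p_i}\Big)-\sigma^{-1}\Big(\kappa+\frac\varphi{p_i}\Big)=\sum_{j\le k}\mu_j.\tag{9}$$

By (5), the right side lies in $[0,1/5]$. The left side is zero at $\varphi=\delta/2$. At $\varphi=\delta/4$, using $\kappa p_i\le2\delta$, it is at least

$$\log\frac{\kappa p_i+3\delta/4}{\kappa p_i+\delta/4}\ge\log\frac{11}9>\frac15.$$

By continuity, (9) has a solution $\varphi\in[\delta/4,\delta/2]$. The corresponding ensemble satisfies (3), so it is the fitted one.

By (4) and (5), the next function $W^{(i)}_{k+1}-W^{(i)}_k$ has edge at least $(1-\alpha)\beta/2\ge\delta/8$. Also $\|r\|_1\le2\delta+C_0\delta/2$. Hence the sequence is a $\tau_0$-run with $\tau_0=1/(16+4C_0)$.

**The final risk.** After the last block, the fitted probability on $\mathcal C_\ell$ is

$$\bar h=\kappa+2^{-\ell}(\tfrac12-\kappa)\le\tfrac34\,2^{-\ell}.$$

The quantity $\mathrm{kl}(\frac12\|\bar h)=-\frac12\log(4\bar h(1-\bar h))$ equals $\frac12\log\frac{16}{15}$ for $\ell=1$, and is at least $\frac12\log(2^\ell/3)$ for $\ell\ge2$. In both cases it is at least $\ell/32$. The set $[0,\kappa]$ has probability $c_1/N$. Using $N\le2K/\ell$ and $\ell\ge b/4$, the final excess risk is at least

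$$\frac{c_1\ell}{32N}\ge\frac{c_1\ell^2}{64K}\ge\frac{c_1b^2}{1024K}.\qquad\square$$

## D PROOF OF THEOREM 3

**Part 1.** Let $h_k=\sigma(F_k)$, and let $H$ be the binary entropy. For every bounded $F$,

$$R(F)+\mathbb E\{r_kF\}=\mathbb E\{\log(1+e^F)-h_kF\}=\mathbb EH(h_k)+D(h_k\|\sigma(F)).\tag{10}$$

Let $P$ be the penalty in (1), which is convex and positively homogeneous. By optimality, $(\mathbb E\{r_k\hbar_j\})_{j\le k}$ is a subgradient of $P$ at the minimizer. Therefore $\mathbb E\{r_k\hbar_j\}\le0$ for $j\le k$, and

$$P(\boldsymbol\mu)\ge\mathbb E\Big\{r_k\sum_{j\le k}\mu_j\hbar_j\Big\}$$

for all $\boldsymbol\mu$, with equality at the minimizer. Taking $F=F_k$ in (10) gives $R_k=\mathbb EH(h_k)$. Taking $F=F_{k-1}$ then gives

$$R_{k-1}-R_k\ge D(h_k\|h_{k-1})\ge2\big(\mathbb E\{(r_{k-1}-r_k)\hbar_k\}\big)^2\ge2t^2\|r_{k-1}\|_1^2.\tag{11}$$

Let $\bar F$ be $F^*$ clipped to $[-b,b]$. If $b=B$, then $\bar F=F^*$. Otherwise,

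$$R(\bar F)-R_{\rm Bayes}\le\mathrm{kl}(1\|\sigma(b))\le e^{-b}=1/K.$$

Put $d_k=R_k-R(\bar F)$. Taking $F=\bar F$ in (10) yields $d_k\le b\|r_k\|_1$. If $d_K>0$, then all earlier $d_k$ are positive, and (11) gives

$$d_k\le d_{k-1}-\frac{2t^2}{b^2}d_{k-1}^2,\qquad\text{so}\qquad\frac1{d_k}\ge\frac1{d_{k-1}}+\frac{2t^2}{b^2}.$$

Thus $d_K\le b^2/(2t^2K)$ in all cases. Since $R(F_K)\le R_K$ and $b\ge2$,

$$R(F_K)-R_{\rm Bayes}\le\frac{b^2}{2t^2K}+\frac1K\le\frac{b^2}{t^2K}.$$

**Part 2.** We have $b\ge2$ and $K\ge e^b$. Apply Theorem 1, with $q=10$ and $\tau=\tau_0$, to the run of Theorem 2. This gives a $\pm1$-valued $t$-run of length at least $K$ and final excess risk at least $\rho cb^2/K$. Its distribution has at most four values of $\eta$ and log-odds bounded by $b\le B$. With zero gaps the risk is nonincreasing, so the same lower bound holds after round $K$. The constant $c_t=\rho c$ depends only on $t$. □
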